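# Constraint Violation Is Necessary: Sharp Thresholds for Global Bilevel Reweighting under the PL Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalty methods for bilevel optimization violate the lower-level constraint, and existing theory treats this violation as an error. We show that global optimization can require it, and we determine how much. In our setting, the lower-level objective is affine in the upper-level variable, as in data reweighting. The upper-level objective depends only on the model and has a unique minimizer. Both objectives may be non-convex and satisfy the Polyak-Łojasiewicz (PL) inequality.

Let $\mu_f$ be the upper-level PL constant and $L_g$ a one-sided bound on the lower-level curvature. Let $\Delta$ be the initial excess objective and $\bar\Phi<\Delta$ a bound on its optimal value. To beat the guarantee of freezing the upper-level variable with subexponentially many queries, an algorithm must, in the worst case and up to arbitrarily small slack, ① query a point of violation $\frac{L_g}{4\mu_f}(\sqrt\Delta+\sqrt{\bar\Phi})^2$, and ② finish with violation $\frac{L_g}{\mu_f}\bar\Phi$. This holds even with an exact lower-level solver and derivatives of all orders. A first-order method with a small constant penalty approaches both thresholds in a dimension-free number of rounds, up to an additive error if some nodes are Byzantine. As a consequence, penalty methods can be exponentially faster than Hessian-based methods.

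## 1 Introduction

Data hyper-cleaning and regularization learning both choose coefficients $x$ so that a model $y$, trained on a loss $g(x,\cdot)$, has a small validation loss $f(y)$. Hessian-based methods for these bilevel problems solve the training problem and differentiate its solution (Ghadimi & Wang, 2018). Penalty methods instead minimize

$$h_\lambda(x,y):=f(y)+\lambda p(x,y),\qquad p(x,y):=g(x,y)-\min_z g(x,z),$$

and need only gradients (Kwon et al., 2023; Shen & Chen, 2023).

Maralappanavar & Bharath (2025) brought the penalty approach to federated learning with Byzantine nodes and a PL lower level. They proposed tracking the *violation* $p$ along the run. For their algorithm, Rob-FedBOB, they proved upper bounds that trade violation against stationarity of $h_\lambda$. They also observed, as Kwon et al. (2023) had, that the penalty method outperforms a Hessian-based one, and they left the reason open. The usual analysis cannot supply a reason, because it treats the penalty gradient as an approximation to the Hessian-based gradient. This leads to the following question.

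> Q: *Does violating the lower-level constraint give an algorithm power that feasible methods lack, and if so, how much violation is needed?*

We answer it in the worst case over PL problems whose lower level is affine in $x$.

**Challenges:** Stationarity gives no control over the global optimum, so the upper bound needs a different argument. The lower bounds must hide a good solution under three restrictions. The hiding mechanism must be affine in $x$. Every $g(x,\cdot)$ must be PL, which forbids spurious critical points. Finally, an exact threshold leaves no slack in the curvature.

**Contribution:** Under the assumptions of Section 2.1, we prove the following.

① We determine which combinations of objective, final violation and peak violation can be reached with a dimension-free number of queries (Theorem 4). Apart from boundary cases, all other combinations need exponentially many queries (Theorems 2 and 3).

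② Rob-FedBOB, with a projection and a small constant $\lambda$, attains the non-trivial part of this region. For every $\lambda\in(0,\mu_f/L_g)$ it has a guarantee relative to the *global* optimum, also with Byzantine nodes (Theorem 1).

③ When some weighting reproduces the validation-optimal model, this method converges to a global optimum, up to the Byzantine error. On some such instances, every method that differentiates $g$ only near feasible points needs exponentially many queries to improve on its initialization. The bound $\mu_f/L_g$ on $\lambda$ cannot be raised (Corollary 1).

### 1.1 Related Work

**Robust Federated Bilevel Optimization:** Robust aggregation under heterogeneity was developed by Karimireddy et al. (2022) and Allouah et al. (2023). Byzantine-robust bilevel algorithms were given by Abbas et al. (2024), Maralappanavar & Bharath (2025) and Li et al. (2026). We know of no global guarantee for non-convex problems in this line of work.

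**Penalty and Hessian-Based Methods:** For PL lower levels, stationarity rates are known for both families (Xiao et al., 2023; Kwon et al., 2024; Chen et al., 2024). The closest work to ours is Xiao & Chen (2024). They argue that the penalty landscape is more benign than the nested one. They prove global convergence when $h_\lambda$ itself satisfies a joint or blockwise PL condition, and they verify these conditions for certain linear least-squares models. We assume no PL property of $h_\lambda$, allow nonlinear models, and prove matching lower bounds.

**Ideas We Borrow:** Convexity of $p(\cdot,y)$ for affine parametrizations is standard in inverse optimization (Mohajerin Esfahani et al., 2018). Relaxing a constraint to avoid local minima was advocated in waveform inversion by van Leeuwen & Herrmann (2013). Hiding a random direction is a classical lower-bound technique (Nemirovski & Yudin, 1983), and our soft projection comes from Carmon et al. (2020). Our path-length estimate is the usual Łojasiewicz argument.

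## 2 Problem Statement

There are $N$ nodes, of which a fraction $\alpha<1/2$ are Byzantine. The good nodes form a set $\mathcal G$ of size $G$, and $f$ and $g$ are the averages of their objectives $f_k$ and $g_k$. We consider

$$\Phi^*:=\min_{x\in X}\Phi(x),\qquad \Phi(x):=\min_{y\in S(x)}f(y),\qquad S(x):=\arg\min_{y\in\mathbb R^{d_2}}g(x,y).$$

We write $v(x):=\min_y g(x,y)$. We normalize $\min_y f(y)=0$, so all objective values are excess values.

### 2.1 Preliminaries

**Assumption 1.** *(Affine lower level):* The set $X\subset\mathbb R^{d_1}$ is convex and compact, with diameter at most $D$. The function $g$ is $C^2$ and affine in $x$. Hence $\nabla_xg$ depends only on $y$, and we assume it is $M$-Lipschitz.

**Assumption 2.** *(Curvature and PL inequality):* The function $f$ is $C^2$ and has a unique minimizer $y_f$. For all $x\in X$ and all $y$,

$$\nabla^2f\preceq L_fI,\quad \|\nabla f\|^2\ge2\mu_ff,\qquad \nabla^2_{yy}g\preceq L_gI,\quad\|\nabla_yg\|^2\ge2\mu_g\,p.$$

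We write $\kappa_f:=L_f/\mu_f$ and $\kappa_g:=L_g/\mu_g$.

**Assumption 3.** *(Inter-client heterogeneity):* At every point,

$$\frac1G\sum_{k\in\mathcal G}\|\nabla f_k-\nabla f\|^2\le\zeta_f^2,\qquad \frac1G\sum_{k\in\mathcal G}\|\nabla g_k-\nabla g\|^2\le\zeta_g^2.$$

**Assumption 4.** *(Initialization):* We are given $x_0\in X$ and $y_0\in S(x_0)$. Moreover, $f(y_0)=\Delta$ and $\Phi^*\le\bar\Phi<\Delta$.

In hyper-cleaning and learnable regularization, $g$ is affine once the sample weights or regularization coefficients themselves are taken as $x$. The curvature bounds in Assumption 2 are one-sided, which is all that the descent lemma needs.

**Definition 1.** *(Violation budget):* An algorithm with budget $V\in[0,\infty]$ knows $f$, $X$, $(x_0,y_0)$ and all constants. It may be adaptive and randomized, and it makes two kinds of queries.

- A *solver query* at $x\in X$ returns $S(x)$.
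- A *local query* at $(x,y)$ returns the value and all derivatives of $g$ there if $p(x,y)\le V$. Otherwise it is refused, and the algorithm continues.

For $W\le V$ and $\tau\in(0,\Delta)$, the algorithm *reaches* $(\tau,W)$ if it outputs $(\hat x,\hat y)$ with $f(\hat y)\le\tau$ and $p(\hat x,\hat y)\le W$. The output counts as a local query.

Three levels of violation govern the problem:

$$W_0(\tau):=\frac{L_g}{\mu_f}\big(\sqrt\Delta-\sqrt\tau\big)^2,\qquad W^*:=\frac{L_g}{\mu_f}\bar\Phi,\qquad V^*:=\frac{L_g}{4\mu_f}\big(\sqrt\Delta+\sqrt{\bar\Phi}\big)^2.$$

The first is the trivial level. It is obtained by freezing $x=x_0$ and descending $f$.

## 3 Algorithm Design

**Definition 2.** *(Robust aggregator):* The map $\mathtt{RAgg}$ is $(\alpha,c)$-robust if, for all inputs $a_1,\dots,a_N$,

$$\|\mathtt{RAgg}(a_1,\dots,a_N)-\bar a\|^2\le \frac{c\alpha}{G}\sum_{k\in\mathcal G}\|a_k-\bar a\|^2,\qquad \bar a:=\frac1G\sum_{k\in\mathcal G}a_k.$$

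For $\alpha$ bounded away from $1/2$, nearest-neighbor mixing followed by the geometric median has this property with a constant $c$ (Allouah et al., 2023).

### 3.1 Projected Rob-FedBOB Algorithm

Algorithm 1 is the method of Maralappanavar & Bharath (2025) with a projection onto $X$. We run it in a different regime: $\lambda$ is a small constant, and $y$ moves more slowly than $x$.

**Algorithm 1.** For $r=0,1,2,\dots$:

1. Set $z_0=y_r$. For $t=0,\dots,T-1$, set $z_{t+1}=z_t-L_g^{-1}\,\mathtt{RAgg}\big(\nabla_yg_k(x_r,z_t)\big)$.
2. Set $x_{r+1}=\Pi_X\big[x_r-\beta\,\mathtt{RAgg}\big(\nabla_xg_k(x_r,y_r)-\nabla_xg_k(x_r,z_T)\big)\big]$.
3. Set $y_{r+1}=y_r-\eta\,\mathtt{RAgg}\big(\nabla f_k(y_r)+\lambda\nabla_yg_k(x_r,y_r)\big)$.

### 3.2 Convergence Analysis

Constants in this subsection depend only on $\mu_f,L_f,\mu_g,L_g,M,D,\Delta,\bar\Phi,\lambda,c$ and an upper bound on $\zeta_f,\zeta_g$. They do not depend on the dimensions.

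**Theorem 1.** *Suppose Assumptions 1–4 hold, $\mathtt{RAgg}$ is $(\alpha,c)$-robust, and $\omega:=\lambda L_g/\mu_f\in(0,1)$. For $\epsilon\in(0,1/2]$ and a large enough constant $C$, choose*

$$\beta=\frac{\mu_g}{2M^2},\qquad \eta=\frac{\epsilon^2}{C},\qquad T=\lceil C\log(1/\epsilon)\rceil.$$

*Put $\mathcal E:=\epsilon+\sqrt\alpha\,\zeta_g+\alpha\zeta_f^2$. The following hold under any Byzantine attack.*

*(i) There is $R=O(\epsilon^{-2}\log(1/\epsilon))$ such that, for all $r\ge R$,*

$$\sqrt{f(y_r)}\le\frac{\omega\sqrt{\bar\Phi}}{1-\omega}+O(\sqrt{\mathcal E}),\qquad \sqrt{p(x_r,y_r)}\le\frac{\sqrt{W^*}}{1-\omega}+O(\sqrt{\mathcal E}),$$

$$\sqrt{\Phi(x_r)}\le\frac{\omega+\sqrt{\kappa_f\kappa_g}}{1-\omega}\sqrt{\bar\Phi}+O(\sqrt{\mathcal E}).$$

*(ii) If $\omega':=\omega\frac{\sqrt\Delta+\sqrt{\bar\Phi}}{\sqrt\Delta-\sqrt{\bar\Phi}}<1$, then every queried point, including those of the inner loop, satisfies*

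$$\sqrt{p(x,y)}\le\frac{2\sqrt{V^*}}{1+\sqrt{1-\omega'^2}}+O(\sqrt{\mathcal E}).$$

*Proof:* See Appendix B. □

Part (i) holds for all late iterates, so it also bounds the long-run average violation. At $\omega=1/2$ and $\bar\Phi=\Phi^*$, it gives an objective no worse than the global optimum with violation $4W^*$, up to the error terms. Taking $\omega$ small and then $\mathcal E$ small brings the two violation bounds arbitrarily close to $W^*$ and $V^*$.

### 3.3 Proof Sketch of Theorem 1

The violation is convex in $x$. The fast variable $x_r$ therefore keeps $p(x_r,y_r)$ close to $\min_xp(x,y_r)$. This minimum is at most $L_g/2$ times the squared distance from $y_r$ to *any* lower-level solution, including the unknown global optimum.

For $\omega<1$, the penalty gradient is then too weak to stop the descent of $f$ until $f$ is comparable to $\bar\Phi$. Early iterates are close to $y_0$, and late iterates are close to the optimum. The two resulting bounds on the violation cross at $V^*$ when $\omega$ is small.

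## 4 Lower Bounds

Fix $\mu_f,L_g,\Delta,\bar\Phi$ and a target $(\tau,W,V)$. By a *hard family* we mean, for each $n$, a finite set of instances with the following properties.

- They satisfy Assumptions 1–4 with $d_1=n$, $d_2=n+1$ and identical nodes.
- They share $X$, $(x_0,y_0)$ and a quadratic $f$ with $\kappa_f=1$.
- Each $g$ is $C^\infty$, has a Lipschitz gradient, and has unique lower-level solutions.
- All their constants are independent of $n$, though they may depend on the target.

Probabilities refer to a uniformly random instance and to the randomness of the algorithm.

**Theorem 2.** *(Peak violation): Let $V<V^*$ and $W<W_0(\tau)$. There are a hard family and $c_1>0$ with the following property. With probability at least $1-4e^{-c_1n}$, an algorithm with budget $V$ and at most $e^{c_1n}$ queries fails to reach $(\tau,W)$, and its output satisfies $\Phi(\hat x)\ge\Delta$.*

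*Proof:* See Appendix C. □

**Theorem 3.** *(Final violation): Let $W<\min\{W^*,W_0(\tau)\}$ and $V=\infty$. There are a hard family and $c_1>0$ with the following property. With probability at least $1-4e^{-c_1n}$, none of the first $e^{c_1n}$ queries of an algorithm is at a point with both $f(y)\le\tau$ and $p(x,y)\le W$.*

*Proof:* See Appendix D. □

**Objective versus violation trade-off:** The upper and lower bounds match, which gives our main result.

**Theorem 4.** *Consider instances satisfying Assumptions 1–4 with $\alpha=0$. Let $\tau\in(0,\Delta)$ and $0\le W\le V$.*

*(a) If $W>W_0(\tau)$, or if both $W>W^*$ and $V>V^*$, then $(\tau,W)$ can be reached within budget $V$ with a dimension-free number of first-order queries. In the second case, Algorithm 1 does so.*

*(b) If $W<W_0(\tau)$, and either $W<W^*$ or $V<V^*$, then reaching $(\tau,W)$ with probability $1/2$ takes $e^{\Omega(d_1)}$ queries in the worst case.*

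*Proof:* See Appendix E. □

**Corollary 1.** *(Penalty versus Hessian-based methods): Suppose Assumptions 1–4 hold with $\bar\Phi=0$.*

*(a) For every $\lambda\in(0,\mu_f/L_g)$, Algorithm 1 with the parameters of Theorem 1 attains $\Phi(x_r)=O(\epsilon+\sqrt\alpha\zeta_g+\alpha\zeta_f^2)$ in $O(\epsilon^{-2}\log^2(1/\epsilon))$ communication rounds.*

*(b) For every $V<L_g\Delta/(4\mu_f)$, an algorithm with budget $V$ needs $e^{\Omega(d_1)}$ queries in the worst case to find, with probability $1/2$, any $x$ with $\Phi(x)<\Delta$.*

*(c) For every $\lambda>\mu_f/L_g$, there is an instance with $\Phi(x_0)=\Delta$ on which Algorithm 1, with any $\eta\le1/(L_f+\lambda L_g)$, never moves $x$.*

*Proof:* See Appendix E. □

Part (b) covers implicit differentiation of any order. It also covers differentiation through a descent method on $g(x,\cdot)$ started at $y_0$, because $p(x,y_0)$ can be made arbitrarily small on our instances. Finally, it covers methods with $\lambda>4\mu_f/L_g$ whose iterates keep $h_\lambda\le\Delta$ and whose inner loops descend, because these have $p\le\Delta/\lambda$. The customary choice $\lambda\to\infty$ thus gives up the advantage.

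**Remark:** Some restriction on the dependence on $x$ is necessary. In the notation of Appendix C, take the non-affine function $g=\frac12\big(u-\sqrt{2\Delta}\,\varphi(\langle\xi,x\rangle)\big)^2$ and $f=\frac12(u-\sqrt{2\Delta})^2$. Then $\Phi^*=0$. By Lemma 3, however, any $W<W_0(\tau)$ takes exponentially many queries.

## 5 Conclusion

For affinely parametrized PL problems, efficient global optimization has two exact costs in violation: $V^*$ during the run and $W^*$ at its end. A penalty method with a small constant parameter approaches both. Methods that stay nearly feasible can be exponentially slower.

These are worst-case statements, proved on constructed non-convex instances. They do not show that the same mechanism caused the gap in earlier experiments. The exact constants refer to the one-sided curvature bound, and $\mu_g$ and $c_1$ in our instances shrink as the target approaches a threshold. We do not claim that the Byzantine term or the dependence on $\epsilon$ in Theorem 1 is optimal.

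## A Appendix

After dividing $f$ by $\mu_f$ and $g$ by $L_g$, we assume throughout that $\mu_f=L_g=1$. Then $L_f=\kappa_f$, $\mu_g=1/\kappa_g$ and $\lambda=\omega$. Multiplying lengths in $y$ by a factor, and function values by its square, preserves this normalization.

### A.1 Useful Lemmas

The first lemma collects standard facts.

**Lemma 1.** *Let $\psi$ be $C^2$ with $\inf\psi=0$, $\nabla^2\psi\preceq LI$ and $\|\nabla\psi\|^2\ge2\mu\psi$.*

*(a) For $0<\eta\le1/L$ and any vector $w$,*

$$\psi\big(y-\eta(\nabla\psi(y)+w)\big)\le\psi(y)-\tfrac\eta2\big(\|\nabla\psi(y)\|^2-\|w\|^2\big).$$

*(b) We have $\|\nabla\psi\|^2\le2L\psi$, so $\sqrt{2\psi}$ is $\sqrt L$-Lipschitz.*

*(c) We have $\operatorname{dist}(y,\arg\min\psi)\le\sqrt{2\psi(y)/\mu}$.*

*Proof:* Part (a) is the descent lemma. Part (b) follows by taking $w=0$ and $\eta=1/L$. Along the gradient flow, $\frac{d}{dt}\sqrt{2\psi}\le-\sqrt\mu\,\|\dot y\|$. So the flow has length at most $\sqrt{2\psi(y)/\mu}$, and its limit is a minimizer. This gives (c). □

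Since $v$ is a minimum of affine functions, $p(\cdot,y)$ is convex. Define

$$\Gamma(x,y):=p(x,y)-\min_{x'\in X}p(x',y)=\max_{x'\in X}\big[\langle\nabla_xg(y),x-x'\rangle-v(x)+v(x')\big].$$

The second expression shows that $\Gamma$ is $MD$-Lipschitz in $y$.

**Lemma 2.** *Let $z\in S(x)$ and $d=\nabla_xg(y)-\nabla_xg(z)$. Let $\beta=\mu_g/(2M^2)$, and suppose $\|\hat d-d\|\le E$ and $\theta:=\beta E/D\le1$. Then $x^+=\Pi_X[x-\beta\hat d]$ satisfies*

$$\Gamma(x^+,y)\le(1-\theta)\Gamma(x,y)+3\theta DE.$$

*Proof:* Put $s=\|x^+-x\|$. Since $\nabla_yg(x,z)=0$, the PL inequality gives $p(x^+,z)\le M^2s^2/(2\mu_g)=s^2/(4\beta)$. For $x'\in X$, affinity and the projection inequality give

$$\begin{aligned}p(x^+,y)-p(x',y)&=\langle d,x^+-x'\rangle+p(x^+,z)-p(x',z)\\&\le\frac{\|x-x'\|^2-s^2}{2\beta}+E\big(s+\|x-x'\|\big)+\frac{s^2}{4\beta}\\&\le\frac{\|x-x'\|^2}{2\beta}+E\|x-x'\|+\beta E^2.\end{aligned}$$

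Take $x'=(1-\theta)x+\theta\bar x$, where $\bar x$ minimizes $p(\cdot,y)$. Then $\|x-x'\|\le\beta E$, so the last line is at most $3\beta E^2=3\theta DE$. Convexity of $p(\cdot,y)$ finishes the proof. □

**Lemma 3.** *Let an instance depend on $\xi$, uniform on $\{\pm n^{-1/2}\}^n$. Attach to each possible query at most two vectors of norm at most $K$, not depending on $\xi$. Call a query blind if each attached vector $w$ satisfies $|\langle\xi,w\rangle|\le\epsilon$. Suppose blind queries receive the answers of a fixed reference oracle. Then the first $Q$ queries of any algorithm are all blind with probability at least $1-4Qe^{-n\epsilon^2/(2K^2)}$.*

*Proof:* Fix the random seed and run the algorithm against the reference oracle. Its queries do not depend on $\xi$. By Hoeffding's inequality and a union bound,they are all blind with the stated probability. On that event, the true run equals the reference run, by induction on the queries. □

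We apply Lemma 3 with $Q\le e^{c_1n}$ and $c_1=\epsilon^2/(4K^2)$.

## B Proof of Theorem 1

By Definition 2 and Minkowski's inequality, the aggregation errors in steps 1, 2 and 3 are at most $e_g$, $2e_g$ and $e_y$ respectively, where

$$e_g:=\sqrt{c\alpha}\,\zeta_g,\qquad e_y:=\sqrt{c\alpha}\,(\zeta_f+\omega\zeta_g).$$

Write $F_r:=\sqrt{2f(y_r)}$, $P_r:=\sqrt{2p(x_r,y_r)}$ and $F_*:=\sqrt{2\bar\Phi}$. Set

$$E:=\epsilon+\Big(2+\frac M{\mu_g}\Big)e_g,\quad \delta:=\sqrt{8DE},\quad \rho:=\frac{\omega(F_*+\delta)+e_y}{1-\omega},\quad \bar F:=\max\{F_0,\rho\}.$$

Enlarging $D$ to a larger constant if necessary, we have $\theta=\beta E/D\le1$. Both $\delta$ and $e_y$ are $O(\sqrt{\mathcal E})$.

**An invariant.** We show by induction that

$$\Gamma(x_r,y_r)\le4DE,\qquad F_r\le\bar F.\tag{1}$$

This holds at $r=0$. Assume it at $r$, and let $(x^*,y^*)$ be a global solution. Lemma 1(c), applied to $f$, gives

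$$\|y_r-y^*\|\le\|y_r-y_f\|+\|y^*-y_f\|\le F_r+F_*.$$

Comparing $x_r$ with $x^*$ and with $x_0$, and using Lemma 1(b), we obtain

$$P_r\le\min\{F_r+F_*,\ \|y_r-y_0\|\}+\delta=O(1).\tag{2}$$

For the inner loop, Lemma 1(a) and the PL inequality give

$$p(x_r,z_t)\le(1-\mu_g)^tp(x_r,y_r)+\frac{e_g^2}{2\mu_g}.\tag{3}$$

By Lemma 1(c) and the choice of $T$, some $z\in S(x_r)$ satisfies $\|z_T-z\|\le\epsilon/M+e_g/\mu_g$. Hence Lemma 2 applies to step 2 with the above $E$.

Write step 3 as $y_{r+1}=y_r-\eta d_r$, where $d_r=\nabla f(y_r)+w_r$. Lemma 1(b) and (2) give

$$\|w_r\|\le\omega P_r+e_y\le\omega F_r+(1-\omega)\rho.\tag{4}$$

By convexity of the square, $\|w_r\|^2\le\omega F_r^2+(1-\omega)\rho^2$. Since $\|\nabla f(y_r)\|\ge F_r$, Lemma 1(a) yields

$$F_{r+1}^2-\rho^2\le\big(1-\eta(1-\omega)\big)\big(F_r^2-\rho^2\big).\tag{5}$$

In particular, $F_{r+1}\le\bar F$. Also $\|d_r\|\le2\sqrt{\kappa_f}\bar F$. For large $C$ we therefore have $MD\eta\|d_r\|\le\beta\epsilon^2\le\theta DE$. Lemma 2 and the Lipschitz bound on $\Gamma$ give

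$$\Gamma(x_{r+1},y_{r+1})\le(1-\theta)4DE+3\theta DE+\theta DE=4DE.$$

This proves (1).

**Part (i).** For $r\ge\log(1/\epsilon)/(\eta(1-\omega))$, inequality (5) gives $F_r\le\rho+\sqrt\epsilon F_0$. This is the first bound, and (2) gives the second. By Lemma 1(c), $S(x_r)$ contains a point within $\sqrt{\kappa_g}P_r$ of $y_r$. Lemma 1(b) then gives $\sqrt{2\Phi(x_r)}\le F_r+\sqrt{\kappa_f\kappa_g}P_r$, which is the third bound.

**Part (ii).** Since $P_r=O(1)$, we may assume that $\mathcal E$ is below any fixed constant. Put

$$F^\dagger:=\frac{F_0-F_*}2,\qquad \omega'':=\omega+\frac{(1-\omega)\rho}{F^\dagger}=\omega'+O(\sqrt{\mathcal E})<1,$$

$$c_0:=\sqrt{1-\omega''^2}-\kappa_f\eta=\sqrt{1-\omega'^2}-O(\sqrt{\mathcal E})>0.$$

Then $\rho<F^\dagger$. By (5), once $F_r\le F^\dagger$, this remains true. For such $r$, (2) gives $P_r\le(F_0+F_*)/2+\delta$.

While $F_r>F^\dagger$, (4) gives $\|w_r\|\le\omega''\|\nabla f(y_r)\|$. Hence $\|d_r\|\le2\|\nabla f(y_r)\|$. Squaring $\|d_r-\nabla f(y_r)\|\le\omega''\|\nabla f(y_r)\|$ and applying the AM-GM inequality gives

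$$\langle\nabla f(y_r),d_r\rangle\ge\sqrt{1-\omega''^2}\,\|\nabla f(y_r)\|\,\|d_r\|.$$

The descent lemma now yields

$$F_r(F_r-F_{r+1})\ge f(y_r)-f(y_{r+1})\ge c_0F_r\|y_{r+1}-y_r\|.\tag{6}$$

Summing, $\|y_r-y_0\|\le(F_0-F_r)/c_0$ during this phase. By (2),

$$P_r\le\min\Big\{F_r+F_*,\ \frac{F_0-F_r}{c_0}\Big\}+\delta\le\frac{F_0+F_*}{1+c_0}+\delta.$$

Since $V^*=(F_0+F_*)^2/8$, this proves (ii) for the outer iterates. Inequality (3) extends it to the inner ones. □

## C Proof of Theorem 2

Rescale so that $\sqrt{2\Delta}+\sqrt{2\bar\Phi}=2$, which makes $V^*=1/2$. Choose $\epsilon\in(0,1/20]$ such that

$$(1+\epsilon)V\le\tfrac12-4\epsilon,\qquad(1+\epsilon)W<W_0(\tau).\tag{7}$$

We construct a function $g_\xi$ with curvature at most $1+\epsilon$. The instance is $g_\xi/(1+\epsilon)$.

Here and in Appendix D we use

$$X=[-n^{-1/2},n^{-1/2}]^n,\qquad y=(y',u)\in\mathbb R^n\times\mathbb R,\qquad (x_0,y_0)=(0,0),$$

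$$f(y)=\tfrac12\big\|y-(0,\sqrt{2\Delta})\big\|^2.$$

The index $\xi$ is a vertex of $X$, so $\|\xi\|=1$.

The idea is to separate $y_0$ from the point $(0,2)$ by a barrier of height almost $1/2$. The lower-level solutions travel around this barrier through the hidden direction $\xi$.

### C.1 A Planar Family

Fix the following smooth functions.

- $\varphi:\mathbb R\to[0,1]$ is nondecreasing, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$.
- $\sigma:\mathbb R\to[0,1]$ equals $0$ on $(-\infty,1-3\epsilon]$ and $1$ on $[1-2\epsilon,\infty)$.
- $\chi:\mathbb R\to[0,1]$ equals $1$ on $(-\infty,2-\epsilon]$ and $0$ on $[2,\infty)$.
- $b$ satisfies $b(a)=a$ on $[-2,2]$, $0\le b'\le1$, and $b'=0$ outside $[-3,3]$.

Let $\delta\le\epsilon/2$ be small, and put $\nu=\delta^{3/2}$. Thus $\delta^2\ll\nu\ll\delta$. In this appendix, $O(\cdot)$ may depend on $\epsilon$ but not on $\delta$.

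Let $\bar m_1$ vanish for $u\le-\delta$ and have derivative $\min\{(u+\delta)_+,3\}/(2+\delta)$. Let $\bar m_0$ equal $\bar m_1$ for $u\ge2-2\epsilon$. For smaller $u$, let it equal the positive part of the tangent line to $\bar m_1$ at $2-2\epsilon$. This line vanishes at $1-\epsilon-\delta/2$.

Convolve both functions with the same smooth, even probability density supported on $[-\delta,\delta]$. The results $m_0\le m_1$ are smooth, nonnegative, nondecreasing and convex, with bounded slopes. They satisfy

$$m_0=0\ \text{ on }(-\infty,1-2\epsilon],\qquad m_0=m_1\ \text{ on }[2-\epsilon,\infty),$$

$$m_1'(u)=\frac{u+\delta}{2+\delta}\ \text{ on }[0,2],\qquad m_1''\le\frac1{2+\delta},\qquad m_1(u)\le\frac{(u+2\delta)_+^2}4.$$

In particular, $m_1-m_0$ has compact support. For $t\in[-1,1]$, put $Z_t(a,u):=\sigma(u)(t-\chi(u))b(a)$ and

$$H_t(a,u):=\frac{u^2}2-(1+t)\big[(1-\varphi(a))m_0(u)+\varphi(a)m_1(u)\big]+\nu\Big(\frac{a^2}2-ta+Z_t(a,u)\Big).$$

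This function is affine in $t$, and all its second derivatives in $(t,a,u)$ are bounded. Convexity of $m_0$ and $m_1$ gives $\partial_u^2H_t\le1+O(\nu)$.

**Lemma 4.** *For small $\delta$, each $H_t$ has exactly one critical point, and the $H_t$ satisfy the PL inequality with a common constant. The critical point is $(t,0)$ if $|t|\le\epsilon$, and $(0,2)$ if $t=1$.*

*Proof:* We first show that the Hessian is positive definite at every critical point. We have

$$\partial_aH_t=\nu(a-A)-(1+t)\varphi'(a)(m_1-m_0),\qquad A:=(1-\sigma b')t+\sigma b'\chi\in[-1,1].$$

At a critical point, therefore, $a\ge A$. Also $|a|\le1$, since otherwise $\varphi'(a)=0$ and $a\ne A$. Hence $b'=1$ near $a$. There are two cases.

*Case 1: $a>1/2$ or $u>2-\epsilon$.* Near the point, the square bracket in $H_t$ equals $m_1(u)$. So

$$\partial_a^2H_t=\nu,\qquad\partial_a\partial_uH_t=O(\nu),\qquad\partial_u^2H_t\ge\frac\delta{2+\delta}-O(\nu).$$

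The Hessian is positive definite because $\nu\ll\delta$.

*Case 2: $a\le1/2$ and $u\le2-\epsilon$.* Here $A=(1-\sigma)t+\sigma\le1/2$. This forces $t\le1/2$ and $\sigma(u)<1$. Thus $u<1-2\epsilon$, and $m_0$ vanishes near $u$. The equation $\partial_uH_t=0$ becomes

$$u=(1+t)\varphi(a)m_1'(u)-\nu\,\partial_uZ_t.$$

For $u<0$ the right side is nonnegative, so $u\ge0$. Then $u\le\frac34(u+\delta)+O(\nu)$, which gives $u\le4\delta$. At such a point, $Z_t$ vanishes locally, $m_1=O(\delta^2)$ and $m_1'=O(\delta)$. Therefore

$$\partial_a^2H_t\ge\nu-O(\delta^2),\qquad\partial_a\partial_uH_t=O(\delta),\qquad\partial_u^2H_t\ge\tfrac14.$$

The Hessian is positive definite because $\delta^2\ll\nu$.

*Uniqueness.* We have $\nabla H_t=(\nu a,u)+O(1)$. Hence every trajectory of the gradient flow is bounded and converges to one of the isolated critical points. Their basins are open and disjoint, and they cover the plane. Since the plane is connected, there is exactly one critical point $q_t$.

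*The PL inequality.* There is $c'>0$ with $\|\nabla H_t(q)\|\ge c'\|q-q_t\|$ for all $t$ and $q$. Otherwise, take a sequence $(t_j,q_j)$ along which the ratio tends to zero. By the growth of the gradient, both $q_j$ and $q_{t_j}$ are bounded. Along a subsequence $t_j\to t$, and both converge to $q_t$. This contradicts the positive definiteness of the Hessian at $q_t$. Since the Hessians are bounded, $H_t(q)-H_t(q_t)$ is at most a constant times $\|q-q_t\|^2$. The uniform PL inequality follows.

Finally, substitution shows that the two stated points are critical. For $(0,2)$ we use $\sigma(2)=1$, $\chi(2)=0$, $b(0)=0$ and $m_1'(2)=1$. □

### C.2 The Instance

For a small constant $s>0$, put

$$w=sy',\qquad t=\langle\xi,x\rangle,\qquad a=\langle\xi,w\rangle,\qquad w^\perp=w-a\xi.$$

Define

$$g_\xi(x,y):=H_t(a,u)+\nu\Big(\tfrac12\|w^\perp\|^2-\langle x,w^\perp\rangle\Big).$$

This function is affine in $x$ and has bounded second derivatives. By Lemma 4 it is PL with a unique minimizer. All constants are independent of $n$.

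Each derivative in $y'$ carries a factor $s$. So $\nabla^2_{yy}g_\xi\preceq(1+\epsilon)I$ once $\delta$ and then $s$ are small. Moreover, $S(0)=\{0\}$ and $S(\xi)=\{(0,2)\}$. Hence

$$\Phi^*\le\tfrac12\big(2-\sqrt{2\Delta}\big)^2=\bar\Phi.$$

Let $p_\xi$ denote the violation of $g_\xi$. The convex function $u^2/2-2m_1(u)$ is minimized at $u=2$, where its value is at least $-O(\delta)$. Thus

$$g_\xi(x,y)\ge\tfrac\nu2\|w-x\|^2-O(\delta),\qquad g_\xi(x,0)=0.$$

This has two consequences. First, $p_\xi(x,y_0)=O(\delta)$ for every $x$, as claimed after Corollary 1. Second, there is a constant $K\ge1$ such that $\|w\|>K$ implies $p_\xi>1$.

### C.3 Indistinguishability

Take the reference function

$$g^\circ:=\tfrac12u^2+\nu\big(\tfrac12\|w\|^2-\langle x,w\rangle\big),\qquad\text{with violation}\qquad p^\circ=\tfrac12u^2+\tfrac\nu2\|w-x\|^2.$$

Enlarge $K$ so that $\|w\|>K$ also implies $p^\circ>1$. Attach the vector $x$ to every query. To a local query with $\|w\|\le K$, also attach $w$.

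For a blind query, $|t|\le\epsilon$. Both functions then have the solution $(x/s,0)$ and the same minimum value. So solver queries agree. Blind local queries fall into three classes.

1. If $\|w\|>K$, both oracles refuse.
2. If $\|w\|\le K$ and $u<1-3\epsilon$, then $g_\xi=g^\circ$ near the query, because $|a|\le\epsilon$. The answers agree.
3. If $\|w\|\le K$ and $u\ge1-3\epsilon$, both oracles refuse, as we now check.

In the third class, $p^\circ\ge\frac12-3\epsilon$. Also $p_\xi\ge J(u)-\nu$, where $J(u):=u^2/2-(1+t)m_0(u)$. On $[1-3\epsilon,1-2\epsilon]$ we have $J(u)=u^2/2\ge\frac12-3\epsilon$. On $[1-2\epsilon,2]$ we have $m_0'\le m_0'(2)=1$, so

$$J(u)\ge\frac{u^2}2-(1+t)(u-1+2\epsilon)\ge\frac12-\frac{t^2}2-2\epsilon(1+t)\ge\frac12-3\epsilon.$$

For $u\ge2$, the function $J$ is increasing. Hence $p_\xi>\frac12-4\epsilon$, and (7) shows that both oracles refuse.

By Lemma 3, all queries and the output are blind with probability at least $1-4e^{-c_1n}$. On this event,

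$$\Phi(\hat x)=\Delta+\frac{\|\hat x\|^2}{2s^2}\ge\Delta.$$

Suppose the output reached $(\tau,W)$. Since $W\le V$, it would belong to the second class. The bound $f(\hat y)\le\tau$ forces $\hat u\ge\sqrt{2W_0(\tau)}$. So its violation would be at least $W_0(\tau)/(1+\epsilon)>W$, a contradiction. □

## D Proof of Theorem 3

Choose $\epsilon\in(0,1/20]$ such that

$$W<\frac{(1-2\epsilon)^2}{(1+3\epsilon)(1+5\epsilon)^2}\min\{W^*,W_0(\tau)\}.\tag{8}$$

Rescale so that this minimum equals $\frac12(1+5\epsilon)^2$. Then $u_f:=\sqrt{2\Delta}>1$. We construct $g_\xi$ with curvature at most $1+3\epsilon$, and the instance is $g_\xi/(1+3\epsilon)$.

This time, the visible violation has a plateau of height almost $1/2$. A valley of lower-level solutions runs beside it, at distance about $1$ in the hidden direction.

### D.1 The Instance

Let $\delta\le\epsilon/u_f$ be small. Fix the following smooth functions.

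- $k$ is concave, with $k(u)=u$ for $u\le1-\epsilon$ and $k'(u)=\delta^2$ for $u\ge1$.
- $j(a)=1+3\epsilon-a$ for $a\le2$. Also $-1\le j'\le0$ and $0\le j''\le\epsilon$, and $j$ is constant for $a\ge2+2/\epsilon$. In particular, $j\ge-3/\epsilon$.
- $\varrho$ is convex, with $\varrho(s)=s_+$ for $|s|\ge\epsilon$.

Put $\ell(a,u):=j(a)+\delta u$. Define a smoothed minimum of $k$ and $\ell$ by

$$\psi(a,u):=k(u)-\varrho\big(k(u)-\ell(a,u)\big).$$

Its gradient is a convex combination of $\nabla k$ and $\nabla\ell$. Its Hessian is at most the same combination of their Hessians. Hence

$$\partial_u\psi\ge\delta^2,\qquad\|\nabla\psi\|^2\le1+\delta^2,\qquad\nabla^2\psi\preceq\epsilon I.$$

Outside the set $\mathcal A:=\{\ell\le k+\epsilon\}$, we have $\psi=k$. On $\mathcal A$, the bound $k(u)\le\min\{u,1+\delta^2u_+\}$ gives

$$-\frac{3/\epsilon+\epsilon}{1-\delta}\le u\le\frac{1+\epsilon+3/\epsilon}{\delta-\delta^2}.$$

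So $\psi$ is bounded on $\mathcal A$, and $\psi\le k\le2$ there for small $\delta$.

Next let $\nu>0$ be small. Choose a smooth $\Theta$ with $\Theta(0)=\Theta'(0)=0$ and $\nu\le\Theta''\le1$. Require $\Theta''=\nu$ on $(-\infty,0]$ and $\Theta''=1$ on $[\epsilon,\infty)$. For $H:=\Theta\circ\psi$,

$$\nabla^2H=\Theta''(\psi)\,\nabla\psi\nabla\psi^\top+\Theta'(\psi)\,\nabla^2\psi.$$

We bound the last term in three regions.

- On $\mathcal A\cap\{\psi\ge0\}$, it is at most $2\epsilon I$.
- On $\mathcal A\cap\{\psi<0\}$, its norm is $\nu|\psi|\,\|\nabla^2\psi\|$, which is at most $\epsilon$ for small $\nu$.
- Outside $\mathcal A$, it is negative semidefinite, because $k$ is concave and is linear where it is negative.

Thus $\nabla^2H\preceq(1+\delta^2+2\epsilon)I$. Moreover, $\partial_a\psi$ and $\nabla^2\psi$ are bounded and are supported where $\psi$ is bounded. So $\partial_aH$ and $\nabla^2H$ are bounded.

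For a large constant $K$, let

$$\pi(y'):=\frac{y'}{\sqrt{1+\|y'\|^2/K^2}}.$$

This map is $1$-Lipschitz and has norm at most $K$. The Hessian of $\langle\xi,\pi(y')\rangle$ has norm at most an absolute constant times $1/K$.

Put $a^*:=1+3\epsilon+\delta u_f\le1+4\epsilon$. Define $b^*$ by $\pi(b^*\xi)=a^*\xi$. Then $b^*$ does not depend on $\xi$, and $b^*\le1+5\epsilon$ for large $K$. Set

$$g_\xi(x,y):=H\big(\langle\xi,\pi(y')\rangle,u\big)+\nu\Big(\tfrac12\|y'\|^2-b^*\langle x,y'\rangle\Big).$$

This function is affine in $x$ and has bounded second derivatives. For small $\delta,\nu$ and large $K$, it satisfies $\nabla_{yy}^2g_\xi\preceq(1+3\epsilon)I$.

For each $a$, exactly one $u$ satisfies $\psi(a,u)=0$. Hence the lower-level solution is unique, and

$$p_\xi=\Theta(\psi)+\tfrac\nu2\|y'-b^*x\|^2.$$

To verify the PL inequality, observe that

$$|\partial_ug_\xi|\ge\delta^2|\Theta'(\psi)|\ge\delta^2\nu|\psi|,\qquad \nu\|y'-b^*x\|\le\|\nabla_{y'}g_\xi\|+|\Theta'(\psi)|.$$

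Since $\Theta(\psi)\le\psi^2/2$, these bound $p_\xi$ by a constant times $\|\nabla_yg_\xi\|^2$, independently of $n$.

We have $S(0)=\{0\}$. Also $\ell(a^*,u_f)=0$ and $k(u_f)\ge\epsilon$, so $\psi(a^*,u_f)=0$. Therefore $S(\xi)=\{(b^*\xi,u_f)\}$, and

$$\Phi^*\le\tfrac12(b^*)^2\le\tfrac12(1+5\epsilon)^2\le\bar\Phi.$$

### D.2 Indistinguishability

Take the reference function

$$g^\circ:=\Theta(k(u))+\nu\big(\tfrac12\|y'\|^2-b^*\langle x,y'\rangle\big).$$

Attach $\pi(y')$ to a local query and $\pi(b^*x)$ to a solver query.

We have $k(u)\le1+\delta u$ for all $u$. So $|a|\le\epsilon$ implies $\ell-k\ge2\epsilon$. Consequently, $g_\xi=g^\circ$ near every blind local query. A blind solver query returns $(b^*x,0)$ for both functions.

By Lemma 3, all queries are blind with probability at least $1-4e^{-c_1n}$. A blind point with $f(y)\le\tau$ has $u\ge\sqrt{2W_0(\tau)}\ge1$. Its violation is therefore at least

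$$\frac{\Theta(1-\epsilon)}{1+3\epsilon}\ge\frac{(1-2\epsilon)^2}{2(1+3\epsilon)}>W,$$

where the last step is (8). □

## E Proofs of Theorem 4 and Corollary 1

**Theorem 4.** Part (b) follows from Theorems 2 and 3. Theorem 3 also applies to finite budgets, because one solver query and two unrestricted local queries determine $p(x,y)$.

For part (a), first suppose that $W>W^*$ and $V>V^*$. Apply Theorem 1 with $\alpha=0$, choosing $\omega$ small and then $\epsilon$ small.

Now suppose that $W>W_0(\tau)$. Freeze $x=x_0$ and run gradient descent on $f$, with a small step $\eta$, until $f(y_r)\le\tau$. By the PL inequality, this takes $O(\eta^{-1}\log(\Delta/\tau))$ steps. Inequality (6) holds with $c_0=1-\kappa_f\eta$, and the last step has length at most $\eta\sqrt{\kappa_f}F_0$. Hence

$$\|y_r-y_0\|\le\sqrt{2\Delta}-\sqrt{2\tau}+O(\eta).$$

Lemma 1(b) gives $p(x_0,y_r)\le W_0(\tau)+O(\eta)$, which is at most $W$ for small $\eta$. □

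**Corollary 1.** Part (a) is Theorem 1(i) with $\bar\Phi=0$. Part (b) is Theorem 2 with $\bar\Phi=0$ and $W=0$.

For part (c), take an instance from Appendix C with $\bar\Phi=0$, so that $y_f=(0,2)$. Since $\lambda>1$, we may choose $\epsilon$ so small that $\lambda':=\lambda/(1+\epsilon)$ satisfies $2/(1+\lambda')<1-3\epsilon$. The good nodes are identical, so aggregation is exact.

While $x=0$, $y'=0$ and $0\le u<1-3\epsilon$, the instance agrees locally with $g^\circ/(1+\epsilon)$. Its gradients in $x$ and $y'$ vanish there, and the inner loop stays in this set. The remaining coordinate obeys

$$u_{r+1}=u_r-\eta\big((1+\lambda')u_r-2\big).$$

For $\eta\le1/(1+\lambda)$, this sequence increases from $0$ to $2/(1+\lambda')$. The iterates therefore never leave the set. So $x_r=x_0$ and $\Phi(x_r)=\Delta$ for all $r$, although $\Phi^*=0$. □
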